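# Convergence of the Robust Embedded Subgraphs Algorithm Under Random Faults, Beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust embedded subgraphs algorithm (Robust ESA) computes the linear minimum mean-square-error estimate in a Gaussian graphical model by block Jacobi iteration, replacing each lost message by the last one received. For the splitting $V=J-K$, its known guarantees require $\rho(|J^{-1}K|)<1$ or walk-summability. We show that the absolute values can be removed, with no change to the algorithm, when faults are independent and have common probabilities. In three settings, Robust ESA converges in mean square and almost surely at every fault probability below one if and only if $\rho(J^{-1}K)<1$. The first is failing links between internally reliable subgraphs, which includes Robust Jacobi. Here no other assumption is needed, and the rate does not depend on the size or degree of the network. The second adds sleeping and assumes pairwise couplings of at most $1/4$. The third lets links fail inside the subgraphs as well. It assumes a local bound on sums of squared couplings, and subgraph correlation matrices with all eigenvalues above $1/2$. This last constant is sharp. We also show that $\rho(|J^{-1}K|)<1$ alone does not ensure convergence when links inside subgraphs fail.**

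***Index Terms*—Asynchronous iterations, distributed estimation, graphical models, mean-square stability, packet loss, sensor networks.**

## I. INTRODUCTION

Wireless sensors lose packets and switch off their radios to save energy. An estimator that runs inside such a network must work with outdated information. This paper asks how much that restricts the class of models it can handle.

Suppose that $N$ sensors observe $y=x+\epsilon$, where $x$ and $\epsilon$ are independent zero-mean Gaussian vectors with covariances $\Sigma$ and $R$, and $R$ is diagonal. The linear minimum mean-square-error (LMMSE) estimate $\hat x$ satisfies

$$V\hat x=\bar y,\qquad V:=\Sigma^{-1}+R^{-1},\qquad \bar y:=R^{-1}y. \tag{1}$$

Delouille, Neelamani, and Baraniuk [1] solve (1) with the *embedded subgraphs algorithm* (ESA). The nodes are divided into disjoint subgraphs, $J$ is the corresponding block diagonal part of $V$, and $K=J-V$. Without faults, ESA converges exactly when the spectral radius

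$$\rho:=\rho(J^{-1}K)$$

is less than one. In *Robust ESA*, a node that misses a message reuses the previous one. The main theorem of [1] asserts convergence under temporary faults if $\rho(|J^{-1}K|)<1$, where $|\cdot|$ is taken entrywise.

The absolute values discard all cancellation between couplings of opposite sign, and the ratio of the two spectral radii can be arbitrarily large. Later work keeps a condition of this kind [2], restricts the step size or the delays [3]–[5], or changes the algorithm [6], [7].

We analyze Robust ESA as it stands, under the independent faults used in the simulations of [1]. Delays are then unbounded. We prove that the fault-free condition $\rho<1$ is necessary and sufficient for convergence at all fault probabilities in the following cases.

1. Links between subgraphs fail, and each subgraph is internally reliable (Theorem 2). This covers Robust Jacobi on every graphical model.
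2. In addition, subgraphs sleep, and no pairwise coupling exceeds $1/4$ (Theorem 3).
3. Links also fail inside the subgraphs, nodes stay awake, and explicit local inequalities hold (Theorem 4).

Theorem 4 also gives a sufficient condition for individually sleeping nodes in arbitrary subgraphs. Theorem 5 shows that randomness and a local condition in the third case are both needed. It also corrects the main theorem of [1], which fails as stated when messages inside a subgraph are lost.

Section II describes the algorithm and the faults, and Section III reviews earlier work. Sections IV and V state the results, which Section VI discusses. The appendices contain the proofs.

## II. EMBEDDED SUBGRAPHS AND FAULT MODELS

### A. Robust ESA Steps

Node $i$ stores a value $\hat x_{j\to i}$ for each neighbor $j$ outside its subgraph. It also stores a value $\hat y_{j\to i}$ for each other node $j$ of its subgraph. At iteration $m$, the nodes that are awake take two steps.

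**Update:** If the message from $j$ arrives, node $i$ sets $\hat x_{j\to i}=\hat x_j^{m-1}$. It then computes

$$\hat y_i^m=\bar y_i+\sum_jK_{ij}\hat x_{j\to i}. \tag{2}$$

**Solve:** If the message from $j$ arrives, node $i$ sets $\hat y_{j\to i}=\hat y_j^m$. It then computes

$$\hat x_i^m=(J^{-1})_{ii}\hat y_i^m+\sum_{j\ne i}(J^{-1})_{ij}\hat y_{j\to i}. \tag{3}$$

A sleeping node neither sends nor receives, and it keeps its values. As in the convergence analysis of [1], all subgraphs work in parallel. *Robust Jacobi* is the case of singleton subgraphs.

### B. Sleeping Nodes and Failing Links

At each iteration, each *unit* is awake with probability $a>0$, and each packet between awake units arrives with probability $b>0$. All of these events are independent, including those for the two directions of a link. A packet is delivered with probability $q:=a^2b$ and missed with probability $p:=1-q$. We consider two kinds of unit.

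- *Node faults.* The units are the nodes, and every message in either step is a separate packet.
- *Subgraph faults.* The units are the subgraphs. Everything that one subgraph sends to another in an iteration forms one packet, and the values $\hat y_{j\to i}$ are always current. This describes clusters with a common radio, or sensors with vector measurements.

For Robust Jacobi the two models coincide.

The initial memories are arbitrary, and $\hat y^0,\hat x^0$ are computed from them by (2) and (3). These relations hold in any case once every unit has been awake. We say that Robust ESA *converges* if, for all initial memories,

$$\sum_{m\ge0}\mathbb E\|\hat x^m-\hat x\|^2<\infty,$$

where the expectation is over the faults. This implies convergence in mean square and almost surely.

## III. EARLIER CONVERGENCE RESULTS

### A. Arbitrary Faults

Our starting point is the following assertion.

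*Theorem 1 (as stated in [1, Th. 3]):* If delays are bounded, no node sleeps forever, and $\rho(|J^{-1}K|)<1$, then the Robust ESA iterates tend to $\hat x$.

It rests on the theory of asynchronous iterations of Chazan and Miranker [8], surveyed in [9]. It is valid for Robust Jacobi and whenever the solve step is reliable. We return to the general case in Section V.

Chandrasekaran, Johnson, and Willsky [2] treat changing subgraphs and communication failures in *walk-summable* models [10]. These are the models in which $V$ remains positive definite when each off-diagonal entry is replaced by minus its absolute value. Such models satisfy $\rho(|J^{-1}K|)<1$.

### B. Random Faults and Modified Algorithms

Probabilistic analyses of asynchronous linear iterations include [11] and [12]. Random node updates that read current values are studied in [13].

For positive definite systems with outdated values, Avron, Druinsky, and Gupta [3] and Carson and Ma [4] prove convergence in expectation. They assume bounded delays and an inequality that links the delay bound, the relaxation parameter, and the absolute row sums of the matrix. The resilient block Jacobi method of Todescato *et al.* [5] uses a sufficiently small step. Wang and Elia [6] and Bastianello *et al.* [7] handle random losses with different, optimization-based algorithms.

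We borrow a standard idea from stochastic control, which treats a random link as its mean plus a multiplicative noise [14]. Patterson and Bamieh [15] used it to show that average consensus on circulant graphs tolerates every failure probability below one. For a given system and a given $p$, the idea yields a stability test. Our contribution is to bound the noise gains of Robust ESA uniformly over the graph, over $p$, and up to the boundary $\rho=1$.

## IV. ROBUST CONVERGENCE

Theorems 2 and 3 are proved in Appendix I, and Theorem 4 in Appendix II. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_J^2=v^TJv$.

### A. Failing Links

*Theorem 2:* Consider subgraph faults with $a=1$, for any model and any division into subgraphs. Robust ESA converges for every $p\in[0,1)$ if and only if $\rho<1$. In that case, if all memories start from a common guess $z$,

$$\mathbb E\|\hat x^m-\hat x\|_J^2\le25\left(1-\frac{(1-p)(1-\rho)}{13}\right)^m\|z-\hat x\|_J^2. \tag{4}$$

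The product $(1-p)(1-\rho)$ in (4) has the right order. If $z-\hat x$ is an eigenvector of $J^{-1}K$ with eigenvalue $\rho$, the mean error is $\rho\,[1-(1-p)(1-\rho)]^m(z-\hat x)$. This is consistent with the roughly linear dependence on $p$ observed for the decay rate of Robust Jacobi in [1, Sec. VII-C].

### B. Sleeping Nodes

A sleeping unit silences all of its links at once, so the losses are correlated. Let $J_i$ and $K_{ij}$ denote here the blocks indexed by subgraphs.

*Theorem 3:* Consider subgraph faults, and assume that

$$\|J_i^{-1/2}K_{ij}J_j^{-1/2}\|\le\tfrac14\qquad\text{for all }i\ne j. \tag{5}$$

Robust ESA converges for all $a,b\in(0,1]$ if and only if $\rho<1$.

For Robust Jacobi, (5) holds whenever the partial correlations of $x$ are at most $1/4$ in magnitude. The number of neighbors is unrestricted.

### C. Faults Inside the Subgraphs

Let $D$ be the diagonal part of $J^{-1}$, and put

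$$G=D^{-1/2}J^{-1}D^{-1/2},\qquad \tilde K=D^{1/2}KD^{1/2}.$$

Each block of $G$ is the correlation matrix of a subgraph, given the measurements and all variables outside it. Let $\gamma$ and $\Gamma$ be the smallest and largest eigenvalues of $G$. With $i,j$ ranging over nodes, define

$$h=\max_i\sum_j\tilde K_{ij}^2,\qquad h'=\max_i\sum_{j\ne i}G_{ij}^2,\qquad \mu=\min\left\{\frac{2\gamma-1}{\gamma^2},\frac1\Gamma\right\}.$$

*Theorem 4:* Consider node faults.

1. Let $a=1$, and assume that
$$\gamma>\tfrac12,\qquad h\le\tfrac14\mu^2,\qquad hh'\le\tfrac1{12}\gamma^2\mu^2. \tag{6}$$
Robust ESA converges for every $p\in[0,1)$ if and only if $\rho<1$.
2. If $2\,\rho(\tilde K)\,\rho(|G|)<1$, then Robust ESA converges for all $a,b\in(0,1]$.

The quantities in (6) are extremes of numbers computed from single subgraphs and their neighbors. In part 2, absolute values occur only within subgraphs, and $\rho(|G|)$ is at most the largest subgraph size.

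### D. Comparison With the Earlier Conditions

Let $A_n$ be Huang's signed adjacency matrix of the $n$-cube [16]. It is symmetric, has zero diagonal and $n$ nonzero entries $\pm1$ per row, and satisfies $A_n^2=nI$. Fix $\rho_0\in(0,1)$ and any positive definite block $J_0$ with $\gamma>1/2$. Set

$$J=I\otimes J_0,\qquad K=\frac{\rho_0}{k\sqrt n}\,A_n\otimes\mathbf 1_k\mathbf 1_k^T\otimes J_0,$$

where $\mathbf 1_k$ is the all-ones vector. Then $\rho=\rho_0$, while $\rho(|J^{-1}K|)=\rho_0\sqrt n$.

Both $h$ and the left side of (5) are $O(1/k)$. For large $k$, Theorems 2 and 3 and part 1 of Theorem 4 therefore all apply. The conditions of [1] and [2] fail, by an arbitrarily large factor as $n$ grows.

## V. LIMITS OF FAULT TOLERANCE

The following examples are constructed in Appendix III. A *dipole* is a subgraph with two nodes. In each case the divergence occurs for suitable initial values.

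*Theorem 5:*

1. For every $\rho_0\in(0,1)$, there is a model with two dipoles and $\rho(|J^{-1}K|)=\rho_0$ in which Robust ESA diverges when the solve messages are lost at every second iteration.
2. Let $0<2\gamma<\rho<1$. There are models made of dipoles, with these values of $\gamma$ and $\rho$ and with $h$ arbitrarily small, whose mean error is unbounded under node faults with $a=1$ and $\gamma/(\rho-\gamma)<p<1$.
3. There is a four-node model with $\rho<1$ in which Robust Jacobi diverges under a periodic fault pattern with bounded delays.

Part 2 shows that the constant $1/2$ in (6) cannot be lowered, however weak the individual links between subgraphs are. Part 3 shows that Theorem 2 does not extend to arbitrary faults.

Part 1 contradicts Theorem 1 in its stated generality. The proof in [1] lets each variable enter the update of node $i$ with a single delay. In (2) and (3), a variable can arrive by several routes with different delays, which destroys the cancellation within the product $J^{-1}K$. A similar multiplicity of delays is pointed out in [5].

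Applying the classical theorem [9, Th. 4.1] to the pair $(\hat y,\hat x)$ repairs the statement, with the hypothesis $\rho(|J^{-1}|\,|K|)<1$. Walk-summable models satisfy this hypothesis.

## VI. DISCUSSION AND CONCLUSION

Independent, equally likely link failures between subgraphs never destroy the convergence of ESA. They reduce its guaranteed rate only in proportion to the fraction of packets delivered, and the nodes need not know that fraction. Failures inside subgraphs behave differently. Strongly correlated nodes in one subgraph can make the iteration unstable unless the links between them are reliable.

Several questions remain open. We do not know whether (5) is needed in Theorem 3. The bounds on $h$ and $hh'$ in (6) are not claimed to be optimal, and part 2 of Theorem 4 is only a sufficient condition. Our proofs do not cover unequal link probabilities or faults that are correlated in time.

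## APPENDIX I
## PROOFS OF THEOREMS 2 AND 3

For $p=0$, each iteration multiplies the error by $J^{-1}K$. This settles that case and proves every "only if" statement in Section IV. In Appendices I and II we therefore assume $0<p<1$ and $\rho<1$. From now on, $x$ and $y$ denote errors.

### A. Error Recursion

In this appendix, $i,j,k$ index subgraphs. The matrix $H=J^{-1/2}KJ^{-1/2}$ is symmetric, has zero diagonal blocks, and has norm $\rho$. Put $x^m=J^{1/2}(\hat x^m-\hat x)$.

For the link $(i,j)$ from $j$ to $i$, consider the error that the stored values from $j$ contribute to (2) on subgraph $i$. Let $u_{ij}$ be $J_i^{-1/2}$ times this error. Define

$$(Su)_i=\sum_ju_{ij},\qquad (Tx)_{ij}=H_{ij}x_j.$$

Then $x=Su$ and $ST=H$. Since $T^TT$ is the block diagonal part of $H^2$, we have $\|T\|\le\rho$. Put

$$d=Tx-u,\qquad r=Sd=Hx-x.$$

If $\theta_{ij}$ is the indicator of delivery, one iteration is

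$$u^+=pu+qTx+\nu,\qquad \nu_{ij}=(\theta_{ij}-q)d_{ij}. \tag{7}$$

In one-step formulas, $\mathbb E$ is conditional on the current state. The *mean recursion* is (7) with $\nu=0$. It maps $x$ to $Ax$, where $A=pI+qH$ and $\|A\|\le1-q(1-\rho)$.

We use three restrictions of $d$. The *star* $d^{[k]}$ keeps the links into or out of $k$. The *pair* $d^{\{i,j\}}$ keeps the two links between $i$ and $j$. Finally, $d^{(i,j)}$ keeps a single link. For every quadratic form $Q$,

$$\frac{\mathbb EQ(\nu)}{pq}=s\sum_kQ(d^{[k]})+s'\sum_{\{i,j\}}Q(d^{\{i,j\}})+s''\sum_{(i,j)}Q(d^{(i,j)}), \tag{8}$$

where

$$pqs=a^3b^2(1-a),\qquad pqs'=a^2b^2(1-a)^2,\qquad pqs''=a^2b(1-b).$$

Indeed, the covariance of two indicators is $0$ for disjoint links, $pqs$ for links with exactly one common end, and $pq(2s+s')$ for opposite links. The variance is $pq$, and $2s+s'+s''=1$. We also have

$$\frac{s}{1-s}=\frac{ab(1-a)}{1-ab}\le ab\le\sqrt q. \tag{9}$$

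By (8), $\mathbb E\|S\nu\|^2=pq\,[s\|r\|^2+(1-s)\|d\|^2]$. Since $\|Ax\|^2=p\|x\|^2+q\|Hx\|^2-pq\|r\|^2$, it follows that

$$\mathbb E\|x^+\|^2=p\|x\|^2+q\|Hx\|^2+pq(1-s)\left(\|d\|^2-\|r\|^2\right). \tag{10}$$

### B. A Lyapunov Function

Let $\bar d^t$ be the value of $d$ after $t$ steps of the mean recursion started at $u$. That recursion is stable, so

$$L(u)=(1-p^2)\sum_{t\ge0}\|\bar d^t\|^2$$

is a finite, nonnegative quadratic form. By its definition and (7),

$$\mathbb EL(u^+)=L(u)-(1-p^2)\|d\|^2+\mathbb EL(\nu). \tag{11}$$

*Lemma 6:* For any link vector $u$, put $X=Su$ and $Y=T^Tu$. Then

$$L(u)\le\|u\|^2+\frac{(1+p+2p^2)\|X\|^2+B(u)}{2p(1+2p)}, \tag{12}$$

where

$$B(u)=(2p^2+p-1)X^THX-4p(1+p)Y^TX-4p^2Y^THX+\tfrac54p^2\|Y\|^2.$$

*Proof:* We use generating functions in a variable $w$, with the $\ell^2$ norm $\|\cdot\|_{\mathbb T}$ of their coefficients. Put

$$\phi(w)=\frac q{1-pw},\qquad \psi(w)=1-w\phi(w)=\frac{1-w}{1-pw}.$$

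On the unit circle, $|\phi|^2+p|\psi|^2=1$. The Fourier coefficients of $|\psi|^2$ are therefore

$$\sigma_0=\frac2{1+p},\qquad \sigma_{\pm l}=-\frac{qp^{l-1}}{1+p}\quad(l\ge1). \tag{13}$$

For real $|\lambda|<1$, this gives

$$\left\|\frac{\psi}{1-\lambda w}\right\|_{\mathbb T}^2=\frac{\sum_l\sigma_l\lambda^{|l|}}{1-\lambda^2}=\frac2{(1+p)(1+\lambda)(1-p\lambda)}. \tag{14}$$

The generating function of $\bar d^t$ is $\psi T(I-wA)^{-1}X-u/(1-pw)$. The inner product of a power series with $1/(1-pw)$ is its value at $p$. Expanding the square and using (14) and $\|T\|\le1$, we obtain

$$L(u)\le\|u\|^2-2Y^TPX+X^TFX, \tag{15}$$

with

$$P=(1+p-pH)^{-1},\qquad F=\frac2{1+p}\left[pP+q(1+p+qH)^{-1}\right].$$

As functions of $H\in[-1,1]$, both summands of $F$ are convex. The chords of $P$ and $F$ over this interval are

$$\bar P=\frac{1+p+pH}{1+2p},\qquad \bar F=\frac{1+p+2p^2+(2p^2+p-1)H}{2p(1+2p)}.$$

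Thus $E:=\bar P-P\succeq0$ and $F\preceq\bar F-\frac{2p}{1+p}E$. Completing the square gives

$$-2Y^TPX+X^TFX\le-2Y^T\bar PX+X^T\bar FX+\frac{1+p}{2p}Y^TEY.$$

Finally,

$$(1+p)(1+2p)E=p^2(I-H^2)\Big(I-\tfrac p{1+p}H\Big)^{-1}\preceq\tfrac54p^2I,$$

because $1-t^2\le\frac54(1-t/2)$ on $[0,1]$. Substitution yields (12). $\square$

Suppose that $u$ is supported on one link $(i,j)$. Then $X$ lies in block $i$, and $Y$ is block $j$ of $HX$. Hence $X^THX=Y^TX=0$ and $Y^THX=\|Y\|^2$, so

$$B(d^{(i,j)})\le0. \tag{16}$$

### C. Proof of Theorem 2

Here $s=s'=0$. On $[0,1]$ we have $1+p+2p^2\le\frac43(1+2p)$. So (8), (12), and (16) give $\mathbb EL(\nu)\le q(p+\frac23)\|d\|^2$, and (11) becomes

$$\mathbb EL(u^+)\le L(u)-\tfrac q3\|d\|^2.$$

Also, $\mathbb E\|x^+\|^2=\|Ax\|^2+pq\|d\|^2$. The function $U=\|x\|^2+6pL(u)$ therefore satisfies

$$\mathbb EU^+\le U-q(1-\rho)\left(\|x\|^2+p\|d\|^2\right).$$

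We have $\frac13I\preceq P\preceq I$ and $pF\preceq p\bar F\preceq I$. Since $u-TPx=T(I-P)x-d$, (15) gives

$$pL(u)\le p\|u-TPx\|^2+\|x\|^2\le2\|x\|^2+2p\|d\|^2.$$

Thus $U\le13(\|x\|^2+p\|d\|^2)$, and $\mathbb EU^+\le[1-q(1-\rho)/13]\,U$. This proves convergence.

For a common guess $z$, put $z'=J^{1/2}(z-\hat x)$. Then $u^0=Tz'$ and $x^0=Hz'$, so (15) gives $pL(u^0)\le4\|z'\|^2$. Hence $U^0\le25\|z'\|^2$, and (4) follows. $\square$

### D. Proof of Theorem 3

*1) Pairs and Stars:* For a pair, $Y$ is the restriction of $HX$ to blocks $i$ and $j$. Hence $Y^TX=X^THX$ and $Y^THX=\|Y\|^2$. By (5),

$$B(d^{\{i,j\}})\le-(1+p)(1+2p)X^THX\le N_2\|d^{\{i,j\}}\|^2,\qquad N_2:=\tfrac14(1+p)(1+2p). \tag{17}$$

For stars, let $g=T^Td$. The star at $k$ has $X=r_k+c_k$ and $Y=g_k+v_k$. Here $r_k$ and $g_k$ lie in block $k$, while

$$c_k=(d_{ik})_{i\ne k},\qquad v_k=(H_{jk}d_{kj})_{j\ne k}$$

vanish on that block. We have $\sum_k\|c_k\|^2=\|d\|^2$, and $\sum_k\|v_k\|^2\le\|d\|^2/16$ by (5). Block $k$ of both $Hc_k$ and $HX$ equals $g_k$. Therefore

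$$\begin{aligned}B(d^{[k]})={}&-2(1+p)g_k^Tr_k+(2p^2+p-1)c_k^THc_k-\tfrac{11}4p^2\|g_k\|^2\\&-4p(1+p)v_k^Tc_k-4p^2v_k^THX+\tfrac54p^2\|v_k\|^2.\end{aligned} \tag{18}$$

Two of these terms are controlled by

$$|c_k^THc_k|\le\|c_k\|^2-\|g_k\|^2,\qquad |v_k^THX|\le\|v_k\|\sqrt{\|r_k\|^2+\|c_k\|^2-\|g_k\|^2}. \tag{19}$$

The first bound follows by evaluating the nonnegative forms $I\pm H$ at $c_k\mp g_k$. The second follows from $\|HX\|\le\|X\|$ after removing block $k$.

*2) Summation Over Time:* For a random sequence $\xi$, write $\|\xi\|_n^2=\sum_{m\le n}\mathbb E\|\xi^m\|^2$. Summing (10) gives

$$q(1-\rho^2)\|x\|_n^2+pq(1-s)\|r\|_n^2\le\|x^0\|^2+pq(1-s)\|d\|_n^2. \tag{20}$$

It therefore suffices to show that $\|d\|_n$ is bounded. Suppose instead that $\|d\|_n\to\infty$. By (20), $\limsup\|r\|_n/\|d\|_n\le1$. Along a subsequence, $\|g\|_n/\|d\|_n$ tends to some $\eta\in[0,1]$.

Sum (18) over $k$ and $m\le n$, take expectations, and divide by $\|d\|_n^2$. By (19) and the Cauchy–Schwarz inequality, the upper limit along the subsequence is at most

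$$2(1+p)\eta+|2p^2+p-1|(1-\eta^2)-\tfrac{11}4p^2\eta^2+p(1+p)+p^2\sqrt{2-\eta^2}+\tfrac5{64}p^2.$$

Since $\sqrt{2-\eta^2}+\frac5{64}\le\frac32-\frac14\eta^2$, this is at most

$$N_1:=2(1+p)\eta+|2p^2+p-1|(1-\eta^2)-3p^2\eta^2+p+\tfrac52p^2.$$

Now sum (11), using $L\ge0$ together with (8), (12), (16), (17), and $s'\le1-2s$. In the same limit,

$$2(1+2p)\le1+p+2p^2+sN_1+(1-2s)N_2.$$

Equivalently,

$$sf_1(p)+(1-2s)f_2(p)\ge0, \tag{21}$$

where

$$f_1(p)=2(1+p)\eta+|2p^2+p-1|(1-\eta^2)-3p^2\eta^2+\tfrac{13}2p^2-5p-2,$$

$$f_2(p)=\tfrac52p^2-\tfrac94p-\tfrac34.$$

*3) Contradiction:* For fixed $\eta$, both functions are convex on $[0,1]$. For $f_1$, the second derivative is positive on each side of $p=1/2$, and the slope does not decrease there. Direct evaluation gives

$$f_1(0)=-(1-\eta)^2\le0,$$

$$f_1(\tfrac34)=\tfrac72\eta-\tfrac{41}{16}\eta^2-\tfrac{39}{32}\le\tfrac{49}{41}-\tfrac{39}{32}<0,$$

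$$f_1(1)=4\eta-5\eta^2+\tfrac32\le\tfrac{23}{10},$$

and $f_2(0)=-\frac34$, $f_2(\frac34)=-\frac{33}{32}$, $f_2(1)=-\frac12$.

If $p\le3/4$, then $f_1\le0$ and $f_2<0$. This contradicts (21), because $s<1/2$ by (9).

If $p>3/4$, put $t=\sqrt q<1/2$. Convexity gives $f_1\le\frac{23}{10}(1-4t^2)$ and $f_2\le-\frac12-2t^2$. By (9), $s/(1-2s)\le t/(1-t)$. Thus (21) requires

$$(1-t)\left(\tfrac12+2t^2\right)\le\tfrac{23}{10}\,t(1-4t^2).$$

On $[0,\frac12]$, the left side has minimum $25/54>0.46$, at $t=1/6$. The right side has maximum $2.3/\sqrt{27}<0.45$. This is again a contradiction. $\square$

## APPENDIX II
## PROOF OF THEOREM 4

Indices now refer to nodes. Let $x^m$ be $D^{-1/2}$ times the error in $\hat x^m$. Let $y^m$ be $D^{1/2}$ times the error $\hat y^m-J\hat x$. We write $K$ for $\tilde K$ and put $C=G-I$. Since $\rho<1$, we have $G^{-1}\pm K\succ0$.

Call the links of the update step *outer* and those of the solve step *inner*. On an outer link, let $u_{ij}$ be $K_{ij}$ times the scaled error of the stored value. On an inner link, let $v_{ij}$ be $C_{ij}$ times that error. Define $S,T$ from $K$, and $S',T'$ from $C$, as in Appendix I. Then $\|T\|^2=h$, $\|T'\|^2=h'$, and

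$$\begin{aligned}u^m&=pu^{m-1}+qTx^{m-1}+\nu^m,& y^m&=Su^m,\\ v^m&=pv^{m-1}+qT'y^m+\nu'^m,& x^m&=y^m+S'v^m.\end{aligned} \tag{22}$$

The noises are $\nu_{ij}^m=(\theta_{ij}^m-q)d_{ij}^m$ and $\nu_{ij}'^m=(\theta_{ij}^m-q)f_{ij}^m$, where

$$d^m=Tx^{m-1}-u^{m-1},\qquad f^m=T'y^m-v^{m-1}.$$

### A. Failing Links

*1) Stability of the Mean:* With $\phi$ as before and $0<|w|\le1$, put

$$G_\phi=I+\phi C,\qquad \zeta=\frac1{w\phi}=\frac{1/w-p}q,\qquad Z(w)=\zeta G_\phi^{-1}-K.$$

Since $|\phi|\le1$ and $\operatorname{Re}\phi>0$, we have $\|G_\phi^{-1}\|\le1/\gamma$. We claim that

$$\begin{aligned}\operatorname{Im}Z/\operatorname{Im}\zeta&\succeq\mu I&&(w\text{ not real}),\\ Z&\succ\mu(\zeta-1)I&&(0<w\le1),\\ -Z&\succ\mu(1/\phi-1)I&&(-1\le w<0).\end{aligned} \tag{23}$$

Let $c$ be an eigenvalue of $C$, and put $\beta=pc/(1+qc)$. Because $\phi=q+p/\zeta$, the corresponding eigenvalue of $\zeta G_\phi^{-1}$ is

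$$z_c(\zeta)=\frac{\zeta^2}{(1+qc)(\zeta+\beta)}.$$

From $|\zeta+p/q|\ge1/q$ and $\beta<p/q$ we get $|\zeta+\beta|\ge1+\beta>0$. Take $\zeta'=\bar\zeta$ if $\zeta$ is not real, and $\zeta'=1$ if $\zeta>1$. In both cases,

$$\frac{z_c(\zeta)-z_c(\zeta')}{\zeta-\zeta'}=\frac1{1+qc}\left[1-\frac{\beta^2}{(\zeta+\beta)(\zeta'+\beta)}\right]\ge\frac{1+(1+p)c}{(1+c)^2}\ge\mu.$$

For the last step, the fraction is at least $1/\Gamma$ if $c\ge0$, and at least $(2\gamma-1)/\gamma^2$ if $c<0$. Together with $Z(1)=G^{-1}-K\succ0$, this proves the first two lines of (23).

For $w<0$ we have $0<\phi<1$ and

$$-z_c\ge\frac1{\phi(1+\phi c)}=\frac1{1+c}+\Big(\frac1\phi-1\Big)\left[1-\frac{\phi c^2}{(1+\phi c)(1+c)}\right].$$

The bracket is at least $(1+2c)/(1+c)^2\ge\mu$. Since $G^{-1}+K\succ0$, the third line follows.

Thus $Z(w)$ is invertible for $0<|w|\le1$. A solution of the noiseless system (22) proportional to $w^{-m}$ satisfies

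$$u=w\phi Tx,\qquad y=w\phi Kx,\qquad v=\phi T'y,\qquad x=G_\phi y.$$

It has $Z(w)x=0$ and so vanishes. The mean recursion is therefore stable. Moreover, $W(w):=Z(w)^{-1}/w$ is analytic on the closed unit disk.

*2) A Bound Independent of $\rho$:* For a power series $\xi$, write

$$[\![\xi]\!]^2=\frac{p(1+p)}q\|\xi\|_{\mathbb T}^2.$$

Then $[\![\phi]\!]^2=p$, and (14) gives $[\![\psi\phi]\!]^2=2p/(1+p)^2\le\frac12$. In this norm, the inner product of $\psi\xi$ with $\phi$ is $p\,\xi(p)$.

At $w=p$ we have $\zeta-1=1/p$, and at $w=-1$ we have $1/\phi-1=2p/q$. So (23) yields

$$0\prec W(p)\preceq\frac1\mu I,\qquad 0\prec W(-1)\preceq\frac q{2p\mu}I. \tag{24}$$

Fix a real vector $\xi$, and let $\eta(w)=\xi^TZ(w)^{-1}\xi=\sum_{l\ge1}\eta_lw^l$. For $w=e^{\mathrm i\omega}$ and $\chi=Z^{-1}\xi$, we have $\operatorname{Im}\eta=-\chi^*(\operatorname{Im}Z)\chi$ and $\operatorname{Im}\zeta=-\sin\omega/q$. By (23),

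$$\|W\xi\|^2=\|\chi\|^2\le\frac q\mu\,\frac{\operatorname{Im}\eta}{\sin\omega}.$$

Next,

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|^2\,\frac{\sin l\omega}{\sin\omega}\,d\omega=\frac{2\,[p^l-(-1)^l]}{(1+p)^2}.$$

This holds for $l=0,1$, and by (13) both sides increase by $2\sigma_l$ from $l-1$ to $l+1$. Integrating the previous inequality against $|\psi|^2$ and using (24), we find

$$[\![\psi W\xi]\!]^2\le\frac{2p\,[\eta(p)-\eta(-1)]}{\mu(1+p)}\le\frac{2p^2+q}{1+p}\,\frac{\|\xi\|^2}{\mu^2}\le\frac{\|\xi\|^2}{\mu^2}. \tag{25}$$

*3) Noise Gains:* Starting from rest, the generating functions in (22) satisfy

$$qx=WS\nu+\phi(I+wWK)S'\nu',\qquad qy=G_\phi^{-1}W(S\nu+w\phi KS'\nu'),$$

$$d=w(\psi Tx-\phi\nu/q),\qquad f=\psi T'y-w\phi\nu'/q.$$

Put $\varepsilon=\sqrt h/\mu$ and $\delta=\sqrt{hh'}/(\gamma\mu)$. Let $e_i$ and $e_{ij}$ denote unit vectors on nodes and links.

For a unit impulse on the outer link $(i,j)$, (25) gives

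$$[\![qd]\!]^2=[\![\psi TWe_i-\phi e_{ij}]\!]^2\le p-2pK_{ij}W_{ji}(p)+\varepsilon^2\le p+\varepsilon+\varepsilon^2,$$

$$[\![qf]\!]^2=[\![\psi T'G_\phi^{-1}We_i]\!]^2\le\frac{h'}{\gamma^2\mu^2}.$$

We used $|W_{ji}(p)|\le1/(2\mu)$, which follows from (24) because $j\ne i$.

For a unit impulse on the inner link $(i,j)$, we use $\|Ke_i\|^2\le h$ and $\phi(p)=1/(1+p)$ to get

$$[\![qd]\!]^2=[\![\psi\phi T(I+wWK)e_i]\!]^2\le h\left(2^{-1/2}+\varepsilon\right)^2,$$

$$[\![qf]\!]^2=[\![\psi\phi T'G_\phi^{-1}WKe_i-\phi e_{ij}]\!]^2\le p+\frac{2p}{1+p}\delta+\delta^2\le p+\delta+\delta^2.$$

*4) Closing the Loop:* Order the scalar noises by time, with outer links before inner links. Since $a=1$, they are martingale differences and hence pairwise orthogonal. Their variances are $pq\,\mathbb E(d_{ij}^m)^2$ and $pq\,\mathbb E(f_{ij}^m)^2$.

Each of $d$ and $f$ is the sum of a square-summable deterministic sequence and its responses to these noises. Any response $\xi$ satisfies $(1+p)pq\|\xi\|_{\mathbb T}^2=[\![q\xi]\!]^2$. The four gains above therefore bound $(1+p)\|d\|_n^2$ and $(1+p)\|f\|_n^2$. Cancelling $p\|d\|_n^2$ and $p\|f\|_n^2$ leaves

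$$\begin{pmatrix}\|d\|_n^2\\ \|f\|_n^2\end{pmatrix}\le O(1)+\begin{pmatrix}\varepsilon+\varepsilon^2&h(2^{-1/2}+\varepsilon)^2\\ h'/(\gamma\mu)^2&\delta+\delta^2\end{pmatrix}\begin{pmatrix}\|d\|_n^2\\ \|f\|_n^2\end{pmatrix}$$

entrywise, uniformly in $n$.

By (6), $\varepsilon\le1/2$ and $\delta^2\le1/12$. The diagonal entries are then at most $3/4$ and $3/8$. The product of the other two is $\delta^2(2^{-1/2}+\varepsilon)^2<\frac18<\frac14\cdot\frac58$. The matrix thus has spectral radius below one, and $\|d\|_n$ and $\|f\|_n$ are bounded.

The noises have finite total variance, and the mean recursion is stable. Hence $\|x\|_n$ is bounded, which proves part 1. $\square$

### B. Sleeping Nodes

The hypothesis of part 2 implies $\rho\le\|G\|\,\|K\|<1$. We bound the two steps separately.

*1) Update Step:* We have $\|T\|\le\|K\|$ and

$$\mathbb E\|u^m\|^2=p\,\mathbb E\|u^{m-1}\|^2+q\,\mathbb E\|Tx^{m-1}\|^2.$$

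Put $\Lambda=\|K\|\,\|x\|_n+c_0$, where $c_0$ is a sufficiently large constant independent of $n$. Summation gives $\|u\|_n\le\Lambda$, so $\|Tx-u\|_n\le2\Lambda$.

The computation leading to (10) applies to $y^m=py^{m-1}+qKx^{m-1}+S\nu^m$. Summing it over $1\le m\le n+1$ gives

$$\|y\|_n^2\le\Lambda^2+p(1-s)\left(4\Lambda^2-\|Kx-y\|_n^2\right).$$

If $\|y\|_n>2\Lambda$, then $\|Kx-y\|_n\ge\Lambda$ and the right side is at most $4\Lambda^2$, a contradiction. Thus $\|y\|_n\le2\Lambda$.

*2) Solve Step:* Let $\tilde y_{ij}$ be the scaled error of $\hat y_{j\to i}$. Let $Y_m$ be the mean of $(y_j^m)^2$ given that $j$ is awake at iteration $m$. Nodes $i$ and $j$ share a subgraph, so $y_j^m$ depends neither on whether $i$ is awake at iteration $m$ nor on the current packet from $j$ to $i$. Therefore

$$\mathbb E(\tilde y_{ij}^m)^2=(1-q)\,\mathbb E(\tilde y_{ij}^{m-1})^2+qY_m,$$

$$\mathbb E(y_j^m)^2=(1-a)\,\mathbb E(y_j^{m-1})^2+aY_m.$$

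In the sums up to time $n$, $Y_m$ has weights $1-(1-q)^{n-m+1}$ and $1-(1-a)^{n-m+1}$, respectively. Since $q\le a$, we obtain $\|\tilde y_{ij}\|_n\le\|y_j\|_n+O(1)$.

By (3), $\|x_i\|_n\le\sum_j|G_{ij}|\,\|y_j\|_n+O(1)$. Combining the two steps gives

$$\|x\|_n\le2\rho(|G|)\,\|K\|\,\|x\|_n+O(1),$$

so $\|x\|_n$ is bounded. $\square$

## APPENDIX III
## PROOF OF THEOREM 5

Every positive definite $V$ has the form (1), with $R^{-1}$ a small multiple of $I$. Also, $V=J-K$ is positive definite whenever $J\succ0$ and $\rho<1$.

### A. Faults Inside Dipoles

Take $M\ge2$ dipoles, each with block $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, where $0<t<1$. For all nodes $i,j$ in different dipoles, let

$$K_{ij}=\frac{\rho_0(1+t)}{2M-2}.$$

Then $J^{-1}K=K/(1+t)$ is nonnegative with row sums $\rho_0$. Hence

$$\rho=\rho(|J^{-1}K|)=\rho_0,\qquad \gamma=1-t,\qquad h=\frac{\rho^2}{(2M-2)\gamma^2}.$$

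Suppose that all nodes have the same error $y$ in $\hat y_i$, and the same error $\tilde y$ in the value stored from their partner. By (3), each estimate has error $x=(y-t\tilde y)/(1-t^2)$. A successful update step replaces $y$ by $\rho(1+t)x$.

*Part 1:* Let $M=2$, and start from a common error $x$. A fault-free iteration gives $\tilde y=\rho(1+t)x$ and the estimate error $\rho x$. If the solve messages of the next iteration are lost, the error becomes

$$\frac{\rho^2(1+t)-t\rho(1+t)}{1-t^2}\,x=\frac{\rho(\rho-t)}{1-t}\,x.$$

The factor exceeds one in magnitude when $t$ is close to one. For example, it equals $-2$ for $\rho=1/2$ and $t=9/10$.

*Part 2:* From symmetric initial memories, the mean errors satisfy

$$y^m=py^{m-1}+\frac{q\rho}\gamma\left(y^{m-1}-t\tilde y^{m-1}\right),\qquad \tilde y^m=p\tilde y^{m-1}+qy^m.$$

This map has determinant $p(p+q\rho/\gamma)$, which exceeds one when $\gamma/(\rho-\gamma)<p<1$. Some trajectory is then unbounded. The mean of $x$ is unbounded on that trajectory, since otherwise $y$ and $\tilde y$ would be bounded. The recursion does not depend on $M$, and $h\to0$ as $M\to\infty$.

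### B. Periodic Faults for Robust Jacobi

Let $J=I$, and let $K$ be $2/3$ times the adjacency matrix of a four-cycle with the sign of one edge reversed. Then $K^2=\frac89I$, so $\rho<1$. Deleting that edge leaves a matrix $K'$ with eigenvalue $(1+\sqrt5)/3>1$.

Run one fault-free iteration, followed by $n$ iterations in which that edge fails in both directions. An initial error $x$ becomes

$$\left[I-(I+K'+\cdots+K'^n)V\right]x.$$

For even $n$, the sum in parentheses is positive definite, and its norm tends to infinity. Since $V\succ0$, the matrix in brackets has an eigenvalue below $-1$ for large even $n$. Repeating this pattern proves part 3. $\square$
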